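\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}

\newcommand{\I}{\mathcal{I}}
\newcommand{\J}{\mathcal{J}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\R}{\mathcal{R}}
\newcommand{\co}{\mathbb{T}}

\title{A direct proof of permutation-based simultaneous bounds for the false discovery proportion}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Hemerik, Solari and Goeman used random permutations to bound the false discovery proportion at all rejection thresholds simultaneously, and showed that the bound stays valid when it is sharpened iteratively. This paper gives a short proof of that result from first principles. The probabilistic part consists of computing the expected size of one random set of indices. It needs no optimal envelope for the true hypotheses, no quantiles and no earlier theorem on permutation tests. The iteration is then written as repeated application of one order-preserving map. This yields its validity, monotonicity and termination together, as well as a formula for its limit.
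\end{abstract}

\section{Introduction}

A researcher who tests many hypotheses often wants to pick the rejection threshold after inspecting the \emph{p}-values. A confidence bound for the false discovery proportion (FDP) survives such a choice if it holds for all thresholds at once. General constructions of such bounds are due to \citet{gw} and \citet{gs11}, and \citet{mein} proposed to calibrate them with permutations, so that they adapt to the dependence in the data.

\citet{hsg} made this proposal rigorous and improved it. Their main result has two parts. The single-step theorem states that the least member of an ordered family of curves that lies above enough of the permuted rejection curves is a simultaneous bound. The iterative theorem states that this bound may be used to recalibrate itself, as often as desired, with no loss of confidence.

The proofs of the single-step theorem that we know of pass through a critical value for the unknown set of true hypotheses. \citet{hsg} introduce the optimal curve for that set, and rely on the theory of random permutation tests \citep{hg18a,hg18b} for its coverage. \citet{bnr} treat left-continuous one-parameter families of thresholds. They reduce each permuted data set to a number by means of generalized inverses, and then take an order statistic. \citet{and} restate both parts in terms of critical vectors and refer to \citet{hsg} for their validity.

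We simplify the argument in two ways. First, we record only \emph{which} permuted data sets each curve covers. These sets of indices form a finite chain, and it suffices to average the size of one of them. The validity of the random permutation test thereby becomes a special case instead of a premise. Second, we rewrite the iteration so that all three of its asserted properties follow from the monotonicity of a single map. The proofs use no external results. The earlier ideas on which they draw are credited after each proof.

Section \ref{secsingle} treats the single-step bound and Section \ref{seciter} the iteration. Section \ref{secdisc} compares the argument with the earlier ones.

\section{Single-step procedure} \label{secsingle}

\subsection{Setting and notation}

The data $X$ lie in a space $\Omega$. The hypotheses are indexed by $\M=\{1,\dots,m\}$ and have \emph{p}-values $P_i:\Omega\to[0,1]$. The true hypotheses form a fixed nonempty set $\N\subseteq\M$. We also fix $\alpha\in[0,1)$ and a set of thresholds $\co\subseteq[0,1]$. For $t\in\co$ and $\I\subseteq\M$ put
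\[
\R(t)=\{i\in\M: P_i(X)\le t\},\qquad R_\I(t)=\#\big(\I\cap\R(t)\big).
\]
Then $R=R_\M$ counts the rejections and $V=R_\N$ the false positives. Inequalities, maxima and minima of functions on $\co$ are pointwise, and $\mathbb{N}=\{0,1,\dots\}$. As in \citet{hsg}, the conditions that we impose on \emph{p}-values are understood to define measurable sets.

\begin{definition}
A random function $B:\co\to\mathbb{N}$ is a confidence envelope if $\mathbb{P}(V\le B)\ge 1-\alpha$.
\end{definition}

On the event $V\le B$, the FDP $V(t)/R(t)$ is at most $B(t)/R(t)$ at every threshold with $R(t)>0$.

\subsection{Permutation framework}

Let $G$ be a finite group of transformations of $\Omega$. The only requirement on the distribution of $X$ is the following.

\begin{assumption} \label{inv}
For every $h\in G$, the arrays $(P_i(ghX))_{i\in\N,\,g\in G}$ and $(P_i(gX))_{i\in\N,\,g\in G}$ have the same distribution.
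\end{assumption}

Take $g_1=id$ and, independently of $X$, sample $g_2,\dots,g_w$ uniformly, either with replacement from $G$ or without replacement from $G\setminus\{id\}$. The permuted rejection curves are
\[
R^j_\I(t)=\#\{i\in\I: P_i(g_jX)\le t\},\qquad 1\le j\le w.
\]

\subsection{Nonparametric confidence envelope} \label{secenv}

Let $\mathbb{B}$ be a fixed, totally ordered family of functions $\co\to\mathbb{N}$, called \emph{candidates}. We say that a candidate $B$ is \emph{adequate for} $\I$ if $R^j_\I\le B$ for at least $(1-\alpha)w$ indices $j$. It is then also adequate for every subset of $\I$. The single-step envelope $B^{\mathrm m}$ of \citet{hsg} is the least candidate that is adequate for $\M$; they assume that it exists. Since $B^{\mathrm m}$ is adequate for $\N$, their single-step theorem is contained in the following.

\begin{theorem} \label{single}
Under Assumption \ref{inv}, with probability at least $1-\alpha$, every candidate $B$ that is adequate for $\N$ satisfies $V\le B$. In particular, $B^{\mathrm m}$ is a confidence envelope.
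\end{theorem}

\begin{proof}
Given $x_1,\dots,x_w\in\Omega$, associate with each candidate $B$ the set
\[
\big\{1\le j\le w:\ \#\{i\in\N:P_i(x_j)\le t\}\le B(t)\text{ for all }t\in\co\big\}.
\]
These sets are nested, because $\mathbb{B}$ is totally ordered. Let $S(x_1,\dots,x_w)$ be the smallest of them with at least $(1-\alpha)w$ elements, or $\{1,\dots,w\}$ if there is none. If $1\in S(g_1X,\dots,g_wX)$, then every candidate that is adequate for $\N$ lies above $R^1_\N=V$.

Draw $h$ uniformly from $G$, independently of everything else, and put $h_j=g_jh$. The map $(h,g_2,\dots,g_w)\mapsto(h_1,\dots,h_w)$ is a bijection onto $G^w$ or, without replacement, onto the tuples with distinct entries. So $(h_1,\dots,h_w)$ is uniform on that set, and hence exchangeable, also given $X$. Reordering the arguments of $S$ merely relabels its elements, so all $w$ indices are equally likely to lie in $S(h_1X,\dots,h_wX)$. Therefore
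\begin{align*}
\mathbb{P}\big\{1\in S(g_1X,\dots,g_wX)\big\}
&=\mathbb{P}\big\{1\in S(h_1X,\dots,h_wX)\big\}\\
&=w^{-1}\,\mathbb{E}\,\#S(h_1X,\dots,h_wX)\ \ge\ 1-\alpha.
\end{align*}
The first equality is Assumption \ref{inv}, applied given $h,g_2,\dots,g_w$, since $S$ involves only the \emph{p}-values in $\N$.
\end{proof}

Averaging over the group goes back to \citet{hoef}. The passage between $(g_j)$ and an exchangeable tuple $(h_j)$ is used by \citet{ram}, and is related to the conditional Monte Carlo argument of \citet{hg18b}. Nested families also underlie the view of conformal prediction in \citet{gupta}, where they are converted into real-valued scores. Here the set $S$ takes the place of both the scores and their quantile.

Note that $S$ exists simply because $\{1,\dots,w\}$ is finite. The least candidate adequate for $\N$, which the original proof uses, can fail to exist even when $B^{\mathrm m}$ exists. For example, take $m=2$, $\N=\{1\}$, $\co=[0,1]$ and the candidates $1+\mathbf{1}_{[0,\lambda]}$, $0<\lambda\le1$. Only $\lambda=1$ is adequate for $\M$, while every $\lambda$ is adequate for $\N$.

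\section{Iterative method} \label{seciter}

\subsection{Introduction}

For every nonempty $\I\subseteq\M$ let $B_\I:\co\to\mathbb{N}$ be a random function, and put $B_\emptyset=0$. The iterative theorem of \citet{hsg} concerns any such family for which
\begin{equation} \label{family}
B_\I\le B_\J\ \text{ if }\ \I\subseteq\J,\qquad\text{and}\qquad \mathbb{P}(V\le B_\N)\ge1-\alpha.
\end{equation}
In their permutation method, $B_\I$ is the least candidate adequate for $\I$, so that $B_\M=B^{\mathrm m}$. The existence of these minima is part of the definition of that method. The first condition in \eqref{family} then holds because adequacy passes to subsets, and the second holds by Theorem \ref{single}.

\subsection{Exact method}

Write $\K^c=\M\setminus\K$. The positive part $[\cdot]^+$ below and the convention $B_\emptyset=0$ only serve to define the recursion in the boundary cases $B^i(s)>R(s)$ and $\K=\M$.

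\begin{theorem} \label{iter}
Assume \eqref{family} and let $s\in\co$. Starting from $B^0=B_\M$, put
\[
B^{i+1}=\max\big\{B_{\K^c}:\ \K\subseteq\R(s),\ \#\K=[R(s)-B^i(s)]^+\big\}.
\]
Then $B^0\ge B^1\ge\cdots$, the sequence is eventually constant, and $B^{\mathrm{it}}=\min_i B^i$ is a confidence envelope.
\end{theorem}

\begin{proof}
For $B:\co\to\mathbb{N}$ let
\[
\Phi(B)=\max\{B_\I:\ \I\subseteq\M,\ R_\I(s)\le B(s)\}.
\]
The constraint means that $\I\subseteq\K^c$ for some $\K\subseteq\R(s)$ of size $[R(s)-B(s)]^+$. As $B_\I$ increases with $\I$, we have $B^{i+1}=\Phi(B^i)$.

The map $\Phi$ preserves order and has finitely many values, all at most $B^0$. Applying it repeatedly to $B^1\le B^0$ shows that the sequence decreases, and so it is eventually constant.

Taking $\I=\N$ gives $B_\N\le\Phi(V)$. On the event $V\le B_\N$, which has probability at least $1-\alpha$, we thus have $V\le\Phi(V)$ and $V\le B^0$. Hence on this event
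\begin{equation} \label{chain}
V\le\Phi^i(V)\le\Phi^i(B^0)=B^i
\end{equation}
for all $i$.
\end{proof}

The reduction to the event $V\le B_\N$ is that of \citet{hsg}, and is standard for step-down procedures \citep{rw,gs10}. Maximizing over all sets of hypotheses that are compatible with a bound is as in \citet{gw} and \citet{bnr}. Inequality \eqref{chain} is the elementary finite case of the principle behind the fixed point theorem of \citet{tarski}. As in the original proof, the event does not involve $s$, so $s$ may be chosen after seeing the data.

\subsection{The limit of the iteration}

The main result has now been proved. The same reasoning also describes $B^{\mathrm{it}}$ without recursion. We have not seen this formula stated elsewhere.

\begin{proposition} \label{limit}
If the functions $B_\I$ are totally ordered, as they are in the permutation method, then
\[
B^{\mathrm{it}}=\max\{B_\I:\ \I\subseteq\M,\ R_\I(s)\le B_\I(s)\}.
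\]
\end{proposition}

\begin{proof}
If $R_\I(s)\le B_\I(s)$, then $B_\I\le\Phi(B_\I)$ and $B_\I\le B^0$. So \eqref{chain} holds with $B_\I$ in place of $V$, and $B_\I\le B^{\mathrm{it}}$. Conversely, $B^{\mathrm{it}}=\Phi(B^{\mathrm{it}})$ is the maximum of a finite chain. It therefore equals $B_\I$ for some $\I$ with $R_\I(s)\le B^{\mathrm{it}}(s)=B_\I(s)$.
\end{proof}

In words, the iteration returns the largest envelope among the sets of hypotheses that respect their own envelope at $s$. With probability at least $1-\alpha$, the set $\N$ is one of these.

\section{Discussion} \label{secdisc}

Theorems \ref{single} and \ref{iter} keep the full generality of \citet{hsg}. They allow any set of thresholds, any totally ordered family of candidates, ties, both sampling schemes and any family satisfying \eqref{family}. Unlike in \citet{bnr}, the candidates need no parametrization, continuity or monotonicity in $t$.

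The main saving is in the single-step theorem. The original route first establishes the symmetry behind random permutation tests, by comparing the unordered lists $(g_kg_j^{-1})_k$ and $(g_k)_k$ for every $j$. It then carries this symmetry over to an optimal envelope for $\N$, and finally compares that envelope with $B^{\mathrm m}$. Here one average over a finite index set replaces these stages.

Some such symmetry argument has to remain. Indeed, take $m=1$, $\co=[0,1]$ and the candidates $\mathbf{1}_{[\lambda,1]}$, $0\le\lambda\le1$. Theorem \ref{single} then says that, with probability at least $1-\alpha$, $P_1(X)$ is no smaller than the $\lceil(1-\alpha)w\rceil$-th largest of the values $P_1(g_jX)$. This is the validity of the random permutation test \citep[Theorem 2]{hg18b}. The general theorem is thus obtained with about the effort that this special case requires.

For the iteration the saving is smaller, since \eqref{chain} is a condensed form of the original induction. That induction, however, addresses only coverage. With the map $\Phi$, monotonicity and termination come from the same observation, and Proposition \ref{limit} identifies what the algorithm computes.

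\end{document}
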